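\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[algo2e,linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\TR}{\xi^{\mathtt{TR}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
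\DeclareMathOperator{\poly}{poly}

\title{Online Learning of Optimal State Estimators:\\ From Linear to Arbitrary Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study online state estimation when the dynamics and the sensor are both unknown, and the learner may query a noisy measurement of the state $Q$ times. The sensor is an arbitrary memoryless channel, and the benchmark is the optimal nonlinear filter. We determine exactly when the number of queries can be chosen independently of the sensor. For Markov dynamics with a positive, continuous and square-integrable transition density, this is possible if and only if no informative one-bit sensor turns the dynamics into independent fair coin flips. We then show that typical dynamics pass this test, at a nearly parametric rate. For almost every stable linear Gaussian system, and for every diffusion on the torus with analytic drift sampled at almost any period, one algorithm has regret $\tilde{\CO}(T/Q)+o(T)$ over a horizon $T$, for every sensor. The leading term does not depend on the sensor, and no observability, invertibility, smoothness or parametric form of the sensor is assumed. A lower bound shows that the leading term is optimal up to a power of $\log Q$.
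\end{abstract}

\section{Introduction}
The Kalman filter \cite{kalman}, like the Bayes filter that generalizes it, needs a model of the dynamics and of the sensor. Without such a model, the outputs of a linear system can still be predicted with polylogarithmic regret \cite{ghai,tsiamis}. Estimating the state is harder, because the outputs do not say in which coordinates the state is written. Ye, Zhang, Chi, Du and Hu \cite{ye} made this precise by showing that outputs alone force linear regret. They then allowed the learner to query a noisy measurement of the state. With $Q$ queries they obtained regret $\tilde{\CO}(T/Q+\sqrt T)$ for stable linear systems with linear sensors, and they left nonlinear systems and more general estimators open.

Their method regresses the queried states on recent outputs, and it succeeds because a linear sensor has few parameters. State queries are most valuable, however, for sensors such as cameras, which have no simple model. Regression then pays for the complexity of the sensor in queries. One would like the outputs, which are free, to bear this cost. It is not clear that they can. A change of coordinates is no longer the only ambiguity, since an unknown sensor may relabel its readings in infinitely many ways. This leads to our questions: {\it For which dynamics does a fixed number of state queries suffice to learn the optimal filter, whatever the sensor is? How many queries are then needed?} Our contributions are as follows.
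\begin{itemize}[leftmargin=*]
\item {\bf An exact characterization.} Call a one-bit sensor silent if its output depends on the state and is nevertheless a sequence of independent fair coin flips. If the dynamics admits a silent sensor, no finite budget of queries works for all sensors. We prove that this is the {\it only} obstruction. In its absence, any accuracy is reached with a budget that does not depend on the sensor.
\item {\bf A nearly optimal rate for every sensor.} For almost all stable linear systems, and for all analytic nonlinear drifts on the torus at almost all sampling periods, the average regret is eventually at most $C\log^\kappa Q/Q$. Neither $C$ nor $\kappa$ depends on the sensor, and the algorithm knows only the state dimension. Even a one-bit sensor can force average regret $c/Q$. Up to logarithms, an arbitrary sensor therefore costs no more queries than a single bit.
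\item {\bf A link from output prediction to state estimation.} The rate rests on an inequality for the transition operator (Proposition~\ref{prop:key}). It implies that any function of the output that is correlated with a smooth function of the state is partly predictable from earlier outputs. Thus the features that matter for state estimation can be found by solving an output prediction problem. The inequality does not require the dynamics to be reversible.
\end{itemize}

{\bf Related Work.} For linear sensors, autoregressive models recover the Kalman estimate up to a change of coordinates \cite{sattar}. For nonlinear sensors, Dean and Recht \cite{dean} learn from noisy states at a nonparametric rate, assuming a noiseless sensor with a Lipschitz inverse. Mhammedi et al.\ \cite{mhammedi} assume that a decoder in a known class recovers the state. Semi-supervised state estimation is studied empirically in \cite{ghosh}. Recent identifiability results \cite{klindt,mikulasch} concern recovery of the latent variables themselves, whereas our sensor may lose most of the information in the state.

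Using one view of the data to reduce the labels needed for another is an established idea \cite{kakade,lee,tosh}. Those guarantees assume redundancy of the views or a rank condition, and the results for hidden Markov models in \cite{wei} assume linear independence among emission probabilities. In our setting these would be conditions on the sensor. We know of no earlier bound on the number of state queries, for a continuous state, that is uniform over all sensors.

Our algorithm combines two known components: singular functions of a time-lagged operator \cite{hsu,wu} and observable operator models \cite{jaeger}. The question behind Proposition~\ref{prop:key} is related to spectral synthesis \cite{markus}, and one step of its proof adapts Lidskii's summation method \cite{lidskii}.

{\bf Notations.} For functions, $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ refer to $L^2$ of the relevant stationary law. For vectors and operators, $\norm{\cdot}$ is the Euclidean and the operator norm. The $i$-th singular value is $s_i(\cdot)$, $[m]=\{1,\dots,m\}$, and $\clip$ is the projection onto $[-B,B]$. Constants $c,C>0$ may change between lines. They may depend on the dynamics, the target and the query noise, but {\it never on the sensor}.

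\section{Problem Formulation and Preliminaries}
Let $(x_t)_{t\in\Z}$ be a stationary Markov chain on a Polish space, with marginal $\pi$ and transition kernel $p(x,x')\pi(dx')$. Given the states, the outputs are independent and
\[
y_t\sim\mathsf S(\cdot\mid x_t).
\]
The {\it sensor} $\mathsf S$ is any Markov kernel into an infinite standard Borel space $\mathcal Y$. We make the following assumption throughout. It concerns the dynamics only.
\begin{assumption}\label{ass}
The density $p$ is continuous, strictly positive and in $L^2(\pi\otimes\pi)$.
\end{assumption}
The operator $Pg(x)=\E[g(x_1)\mid x_0=x]$ is then Hilbert--Schmidt. Its norm $\gamma_P$ on mean-zero functions is less than one. Indeed, this norm is attained, and since $p>0$, equality in Jensen's inequality $\norm{Pg}\le\norm g$ forces $g$ to be constant.

The quantity to be estimated is $\xi(x_t)$, for a {\it target} $\xi\in L^4(\pi)$. Our rates concern two families.
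\begin{itemize}[leftmargin=2.2em]
\item[(L)] {\bf Linear systems.} Here $x_{t+1}=Ax_t+w_t$ in $\R^n$, with $\rho(A)<1$ and independent $w_t\sim\mathcal N(0,W)$, $W\succ0$. The target is $\xi(x)=x$.
\item[(N)] {\bf Nonlinear systems.} Here $x_t=X_{t\tau}$, where $\tau>0$ and $dX_s=b(X_s)ds+\sqrt2\,d\mathsf B_s$ on the torus $(\R/2\pi\Z)^n$. The process $\mathsf B$ is a Brownian motion, and $b$ is any real-analytic vector field. The target is the embedded state $\xi(x)=(\cos x^i,\sin x^i)_{i\in[n]}$.
\end{itemize}

{\bf Queries and regret.} At time $t\ge0$ the learner sees $y_t$ and returns an estimate $\hat\xi_t$. As in \cite{ye}, it may then query
\[
\tilde x_t=\xi(x_t)+\tilde v_t,\qquad \tilde v_t\overset{i.i.d.}{\sim}\mathcal N(0,\sigma^2I),\quad\sigma>0,
\]
where the noise is independent of the states and outputs. The learner may be randomized, may know the horizon $T$, and may choose its at most $Q$ query times adaptively. Its regret against the optimal filter is
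\[
\Reg(T)=\sum_{t=0}^{T-1}\Big(\E\norm{\xi(x_t)-\hat\xi_t}^2-\E\big\lVert\xi(x_t)-\E[\xi(x_t)\mid y_0,\dots,y_t]\big\rVert^2\Big).
\]

\subsection{Polynomial Spaces and Truncated Filters}
For a subspace $V\subset L^2(\pi)$, let $p_V$ be the projection of $p$ onto $V\otimes V$. In (L), let $V_d$ be the polynomials of degree at most $d$. In (N), let $V_d$ be the trigonometric polynomials with frequencies in $[-d,d]^n$. In both cases $\dim V_d\le(2d+1)^n$, and the coordinates of $\xi$ lie in $V_1$. The next two lemmas are proved in Appendix~\ref{app:prelim}.
\begin{lemma}\label{lem:poly}
Both families satisfy Assumption~\ref{ass}, and $\norm{p-p_{V_d}}\le Ce^{-cd}$. For $d\ge1$ and $u,v\in V_d$, we have $uv\in V_{2d}$ and $\norm{uv}\le C^d\norm u\norm v$.
\end{lemma}
For a window length $h$, define the truncated filter and a better-informed version of it by
\[
\TR_t=\E[\xi(x_t)\mid y_{t-h+1},\dots,y_t],\qquad
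\bar\xi_t=\E[\xi(x_t)\mid x_{t-h},y_{t-h+1},\dots,y_t].
\]
Let $\chi_h$ be the supremum of $\E\norm{\bar\xi_t-\TR_t}^2$ over all sensors. Filter stability is a classical subject (see \cite{vanhandel}), but we need it uniformly in the sensor.
\begin{lemma}\label{lem:forget}
We have $\chi_h\to0$ as $h\to\infty$. In (L) and (N), $\chi_h\le Ce^{-ch}$.
\end{lemma}
Let $\G_t$ be generated by the learner's random seed, by $(x_s,\tilde v_s)_{s\le t-h}$ and by $(y_s)_{s\le t}$. The Markov property gives
\begin{equation}\label{eq:genie}
\E[\xi(x_t)\mid\G_t]=\bar\xi_t.
\end{equation}
Finally, fix nested partitions of $\mathcal Y$ into $m=2,4,8,\dots$ cells that generate its Borel sets. Let $\xi_t^{(m)}$ be the conditional mean of $\xi(x_t)$ given the cells of $y_{t-h+1},\dots,y_t$, and put $a_m=\E\norm{\xi^{(m)}_t-\TR_t}^2$. By martingale convergence, $a_m\to0$ for every sensor and every $h$. For a sensor with finitely many values, $a_m=0$ once the cells separate them.

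\subsection{Silent Sensors}
\begin{definition}
A measurable function $g$ with $|g|\le1$ and $\norm g>0$ is {\it silent} if $\E\prod_{t\in S}g(x_t)=0$ for every finite nonempty $S\subset\Z$.
\end{definition}
Equivalently, the informative sensor that returns $\pm1$ with probabilities $(1\pm g(x_t))/2$ produces independent fair signs.

Silent functions exist. In (L), if $v^\top A=0$ with $v\ne0$, then $v^\top x_t=v^\top w_{t-1}$, so $\operatorname{sign}(v^\top x)$ is silent. They also exist for invertible dynamics. Take $x_{t+1}=Mx_t+w_t$ modulo $2\pi$, with $M=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and Gaussian noise. Then $\pi$ is uniform, and no signed sum of distinct numbers $(M^t)_{11}=1,2,5,13,\dots$ vanishes. Expanding in exponentials shows that $\cos x^1$ is silent.

{\bf Summary of the main results.} Section~\ref{sec:lower} shows that a silent function rules out a sensor-independent budget, and that no algorithm improves on the rate $1/Q$. Section~\ref{sec:upper} proves the converse of the first statement, and attains the rate $1/Q$ up to logarithms for almost all systems in (L) and (N).

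\section{Fundamental Limitations}\label{sec:lower}
The proofs of the following results are in Appendix~\ref{app:lower}.
\begin{theorem}\label{thm:silent}
Let $g$ be silent and let $\xi$ be a scalar target with $|\xi|\le1$. For every $Q$ and every algorithm, even one that knows the dynamics, there is a sensor with finitely many values for which
$\limsup_{T\to\infty}\Reg(T)/T\ge\ip{\xi}{g}^2/8$.
\end{theorem}
\begin{theorem}\label{thm:lower}
Fix a system in (L) or (N). There is $c>0$ such that, for every $Q\ge1$ and every algorithm, $\limsup_{T\to\infty}\Reg(T)/T\ge c/Q$ holds with a one-bit sensor, either on this system or on a copy whose state is rescaled (in (L)) or translated (in (N)) by $\CO(Q^{-1/2})$.
\end{theorem}
{\bf Proof idea.} For Theorem~\ref{thm:silent}, the sensor sends the silent bit over one of many wires, each with an unknown polarity. The outputs say nothing about the polarities, and the queries reveal only a few of them. Theorem~\ref{thm:lower} is a local version of the change-of-coordinates argument in \cite{ye}.

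\section{Learning State Estimation with an Arbitrary Sensor}\label{sec:upper}
\subsection{Online Learning Algorithm}
We treat a scalar target. A vector target is handled one coordinate at a time, with the same queries.

The algorithm first converts $y_t$ into a symbol $\bar y_t\in[m]$. This is the index of the cell of $y_t$, replaced with probability $\epsilon$ by a uniformly random index. It pairs each symbol with the {\it context} $z_t=(k_t,\bar y_{t-k_t})$, where the $k_t$ are independent and uniform on $[K]$. The features $u_1,\dots,u_D$ will be the functions of the symbol that are best predicted from the context.

Given the features, put $\Theta(y)=\sum_ku_k(y)\Theta_k$ and $\theta^i(y)=\sum_ku_k(y)\theta^i_k$ for $i=0,1$. Here $\Theta_k\in\R^{N\times N}$ and $\theta^i_k\in\R^N$ have entries in $(\delta/D)\Z\cap[-1/\delta,1/\delta]$, where $0<\delta<1$. With $\iota=(1,0,\dots,0)^\top$, let
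\begin{equation}\label{eq:class}
F_i(y_1,\dots,y_h)=\iota^\top\Theta(y_1)\cdots\Theta(y_{h-1})\theta^i(y_h),\qquad f=\clip(F_1/F_0),
\end{equation}
with $f=0$ where $F_0=0$. These filters form a class $\K$ with $\log|\K|\le3DN^2\log(3D/\delta^2)$. This bound does not involve $m$.

\begin{algorithm2e}[h]
\caption{Online learning for state estimation with an arbitrary sensor}\label{alg}
\KwIn{$Q,m,\epsilon,K,D,h,N,\delta,B,T_0$. Put $\ell=T_0+h+K$.}
Return $\hat\xi_t=0$ at all times $t<(Q+2)\ell$.\\
Form the empirical law $\hat J$ of $(\bar y_t,z_t)$ over $K\le t<K+T_0$, with marginals $\hat\nu,\hat\nu'$.\\
Let $\sqrt{\hat\nu}\,u_k$, $k\le\min(D,m)$, be the leading left singular vectors of $\hat J(y,z)/\sqrt{\hat\nu(y)\hat\nu'(z)}$. If a marginal has a zero entry, set all $u_k=0$.\\
Query $\tilde x_{t_i}$ at the times $t_i=(i+1)\ell$, $i\in[Q]$.\\
Choose $\hat f\in\K$ minimizing $\sum_i\big(f(\bar y_{t_i-h+1},\dots,\bar y_{t_i})-\clip\tilde x_{t_i}\big)^2$.\\
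Return $\hat\xi_t=\hat f(\bar y_{t-h+1},\dots,\bar y_t)$ at all times $t\ge(Q+2)\ell$.
\end{algorithm2e}

\begin{theorem}\label{thm:iff}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}[leftmargin=2em]
\item[(a)] The dynamics has no silent function.
\item[(b)] For every bounded target and every $\varepsilon_0>0$, there are a finite $Q$ and an algorithm with $Q$ queries such that $\limsup_{T\to\infty}\Reg(T)/T\le\varepsilon_0$ for every sensor.
\end{itemize}
\end{theorem}
\begin{theorem}\label{thm:rate}
Consider (L) with $A$ outside a Lebesgue null set and any $W\succ0$, or (N) with any analytic $b$ and $\tau$ outside a null set that depends on $b$. Run Algorithm~\ref{alg} with the parameters \eqref{eq:param} below. There are $\kappa=\kappa(n)$ and $C$ such that, for every sensor, every $Q\ge3$, and all $m$ and $T$,
\begin{equation}\label{eq:main}
\Reg(T)\le C\Big(\frac{T\log^\kappa Q}{Q}+Ta_m+m^4\exp(\log^\kappa Q)\Big).
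\end{equation}
In particular, taking $m$ of order $T^{1/5}$,
\[
\sup_{\text{all sensors}}\ \limsup_{T\to\infty}\frac{\Reg(T)}{T}\le\frac{C\log^\kappa Q}{Q}.
\]
If $b$ is a gradient field, every $\tau>0$ is allowed.
\end{theorem}

{\bf Trade-off between queries and regret.} By Theorems~\ref{thm:lower} and~\ref{thm:rate}, average regret $\varepsilon_0$ costs $\tilde\Theta(1/\varepsilon_0)$ queries. The complexity of the sensor enters \eqref{eq:main} only through $m$ and $a_m$. It determines how long the learner must watch the outputs, and has no effect on how often it must query.

{\bf Prior knowledge required by Algorithm~\ref{alg}.} The parameters \eqref{eq:param} depend only on $n$, $Q$ and $m$. The algorithm needs no bounds on $A$, $W$, $b$, $\tau$ or $\sigma$.

\subsection{Proof of Theorem~\ref{thm:rate}}
{\bf Notations used in this proof.} Let $J$ be the law of $(\bar y_t,z_t)$, with marginals $\nu,\nu'$ and smallest entry $J_{\min}$. For $\phi:[m]\to\R$, put
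\[
H\phi(x)=\E[\phi(\bar y_t)\mid x_t=x],\qquad G\phi(z)=\E[\phi(\bar y_t)\mid z_t=z].
\]
Both are contractions, and $H^*v(y)=\E[v(x_t)\mid\bar y_t=y]$. Let $U$ be the span of the features and $\Pi_U$ the orthogonal projection onto it in $L^2(\nu)$. Let $f^\star$ be the conditional mean of $\xi(x_t)$ given $\bar y_{t-h+1},\dots,\bar y_t$, and put $\vartheta_B=\E(|\tilde x_t|-B/2)_+^2$.

For $0<\eta\le1/3$, let $\CE$ be the event that $|\hat J/J-1|\le\eta$ in every entry. On $\CE$ the features are orthonormal in $L^2(\hat\nu)$, so for all coefficient vectors $\alpha$,
\begin{equation}\label{eq:basis}
\tfrac12\norm\alpha\le\Big\lVert\sum\nolimits_k\alpha_ku_k\Big\rVert\le2\norm\alpha.
\end{equation}
The next three lemmas use only Assumption~\ref{ass} and are proved in Appendix~\ref{app:upper}. They also hold for the context $z_t=(\bar y_{t-1},\dots,\bar y_{t-K})$.

{\bf Regret decomposition.} The first lemma reduces the problem to approximating $f^\star$ within $\K$.
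\begin{lemma}\label{lem:decomp}
Suppose that $\min_{f\in\K}\norm{f-f^\star}^2\le e_{\rm app}$ on $\CE$. Then
\[
\Reg(T)\le(Q+2)\ell\norm\xi^2+CT\Big[\chi_h+a_m+\vartheta_B+e_{\rm app}
+B^2\Big(h\epsilon+\frac{DN^2\log(3D/\delta^2)}{Q}+\P(\CE^c)+Q\gamma_P^{T_0-1}\Big)\Big].
\]
\end{lemma}

{\bf Approximation of the filter.} It is enough that the features capture finitely many posterior moments of a single symbol.
\begin{lemma}\label{lem:approx}
Suppose $\CE$ holds. Let $V\subset L^2(\pi)$ have dimension at most $N$ and an orthonormal basis $e_1=1,e_2,\dots$. Put $\CC=\{e_ie_j\}\cup\{e_i\xi\}$. If every $v\in\CC$ satisfies
\begin{equation}\label{eq:need}
\norm v\le\frac1{4N\delta}\qquad\text{and}\qquad\dist(H^*v,U)\le\delta,
\end{equation}
then
$\min_{f\in\K}\norm{f-f^\star}^2\le16\vartheta_B+12B^2h(1+\norm\xi)\big(\norm p^h\norm{p-p_V}+3\delta(N+1)^h\big)$.
\end{lemma}

{\bf Output prediction.} Whatever the features miss is almost unpredictable.
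\begin{lemma}\label{lem:feat}
We have $\P(\CE^c)\le CK/(T_0\eta^2J_{\min}^2)$. On $\CE$, every $\phi$ satisfies
\[
\norm{G\phi}\le2\norm{\Pi_U\phi}+\big(s_{D+1}(P)+7\eta\big)\norm\phi.
\]
\end{lemma}

{\bf From outputs to the state.} It remains to show that an unpredictable function of the symbol says little about the state. The following inequality does this, and it does not mention the sensor. Its proof is in Appendix~\ref{app:key}. Let $\Pi_j$ be the orthogonal projection of $L^2(\pi)$ onto $V_j$.
\begin{proposition}\label{prop:key}
There is an integer $\kappa_0=\kappa_0(n)\ge1$ such that, for each system in Theorem~\ref{thm:rate}, all sufficiently large $j$ and all real $g\in L^2(\pi)$,
\begin{equation}\label{eq:key}
\norm{\Pi_jg}^2\le e^{-j}\norm g^2+\exp(j^{\kappa_0})\max_{1\le k\le j^{\kappa_0}}|\ip{g}{P^kg}|.
\end{equation}
\end{proposition}
Only positive lags appear in \eqref{eq:key}. This matters because the autocovariance of the outputs at lag zero is contaminated by sensor noise. Letting $j\to\infty$ shows in particular that these systems have no silent function.

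{\bf Overall regret upper bound.} Choose
\begin{equation}\label{eq:param}
\begin{gathered}
B=\lceil\log Q\rceil,\quad h=B^2,\quad d=B^3,\quad N=(2d+1)^n,\quad\delta=e^{-d^2},\quad\epsilon=1/Q,\\
K=(3d^2)^{\kappa_0},\quad D=(2K^2+1)^n,\quad\eta=e^{-K^2},\quad T_0=m^4\lceil e^{3K^2}\rceil.
\end{gathered}
\end{equation}
Since $|\hat\xi_t|\le B$, bounded values of $Q$ are covered by enlarging $C$. We may therefore assume that $Q$ exceeds a constant that does not depend on the sensor.

Suppose $\CE$ holds, and take $V=V_d$. By Lemma~\ref{lem:poly}, every $v\in\CC$ lies in $V_{2d}$ and has $\norm v\le C^d$, which gives the first condition in \eqref{eq:need}. The same lemma gives $s_{D+1}(P)\le Ce^{-cK^2}$.

Fix $v\in\CC$, and put $\phi=(I-\Pi_U)H^*v$ and $g=H\phi$. Then $\norm\phi^2=\ip gv$ and $\norm g\le\norm\phi$. Symbols are independent given the states, so for $1\le k\le K$, Lemma~\ref{lem:feat} gives
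\[
|\ip g{P^kg}|=|\E\,\phi(\bar y_{t-k})\phi(\bar y_t)|\le\sqrt K\norm\phi\norm{G\phi}\le C\sqrt Ke^{-cK^2}\norm\phi^2.
\]
Now \eqref{eq:key} with $j=3d^2$ yields
\[
\norm\phi^4\le\norm v^2\norm{\Pi_jg}^2\le C^{2d}\big(e^{-3d^2}+C\sqrt Ke^{K-cK^2}\big)\norm\phi^2\le\delta^2\norm\phi^2.
\]
This is the second condition in \eqref{eq:need}.

We have $\vartheta_B+\chi_h\le Ce^{-cB^2}$, $\norm p^h\norm{p-p_V}\le Ce^{CB^2-cB^3}$ and $\delta(N+1)^h\le e^{-B^5}$. Hence Lemma~\ref{lem:approx} gives $e_{\rm app}\le1/Q$. Since $J_{\min}\ge(\epsilon/m)^2/K$, we also have $\P(\CE^c)\le CK^3Q^4e^{-K^2}\le1/Q$, and clearly $Q\gamma_P^{T_0-1}\le1/Q$. Finally, $B$, $h$, $D$, $N$, $K$ and $\log(1/\delta)$ are bounded by powers of $\log Q$ that depend only on $n$. Lemma~\ref{lem:decomp} gives \eqref{eq:main}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:iff}}
Theorem~\ref{thm:silent} with $\xi=g$ shows that (b) implies (a). Assume (a). A compactness argument replaces Proposition~\ref{prop:key}.
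\begin{lemma}\label{lem:compact}
For every bounded $v$ and every $\delta'>0$ there is $K$ with the following property. If $|g|\le1$ and $|\E\prod_{t\in S}g(x_t)|\le1/K$ for all nonempty $S\subset\{0,\dots,K\}$, then $|\ip gv|\le\delta'$.
\end{lemma}
\begin{proof}
Otherwise there is a counterexample $g_K$ for each $K$. A subsequence converges weak-$*$ in $L^\infty(\pi)$ to some $g$ with $|g|\le1$ and $|\ip gv|\ge\delta'$. Its tensor powers also converge weak-$*$, because finite sums of product functions are dense in $L^1$. The law of $(x_t)_{t\in S}$ has a density with respect to $\pi^{\otimes|S|}$. Hence $g$ is silent, contradicting (a).
\end{proof}
We change Algorithm~\ref{alg} in two ways. First, the context is $z_t=(\bar y_{t-1},\dots,\bar y_{t-K})$. Second, we coarsen the features, so that the residuals below are bounded. For $\varsigma>0$, let $[u]=\varsigma\lfloor u/\varsigma\rfloor$ if $|u|\le1/\varsigma$, and $[u]=0$ otherwise. Group the symbols by the value of $([u_k])_k$. In \eqref{eq:class}, use the indicators of the groups, normalized in $L^2(\hat\nu)$. There are at most $D'=(2\varsigma^{-2}+2)^D$ of them. Lemmas~\ref{lem:decomp} and~\ref{lem:approx} apply with $D'$ in place of $D$ and their span $U'$ in place of $U$.

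Choose in turn $B$, $h$, $\epsilon$, a finite-dimensional space $V$ of bounded functions containing the constants, $N=\dim V$, and $\delta$. We can do this so that the first condition in \eqref{eq:need} holds, and so that $\chi_h$, $\vartheta_B$, $B^2h\epsilon$ and the bound in Lemma~\ref{lem:approx} are as small as we wish. Put $L=\max_{v\in\CC}\norm v_\infty$. Take $K$ from Lemma~\ref{lem:compact}, for all $v\in\CC$ and $\delta'=\delta^2/(2L)$.

Suppose $\CE$ holds. For $v\in\CC$, put $\phi=(I-\Pi_{U'})H^*v$ and $g=H\phi/(2L)$. Since $\Pi_{U'}$ averages over groups, $|\phi|\le2L$ and $|g|\le1$. Also $\phi$ is orthogonal to each $[u_k]$, and $\int|u_k-[u_k]|\,d\nu\le5\varsigma$. By \eqref{eq:basis}, $\norm{\Pi_U\phi}\le20L\sqrt D\varsigma$. For nonempty $S\subset\{0,\dots,K\}$, we condition on the context at time $\max S$ and apply Lemma~\ref{lem:feat}:
\[
\Big|\E\prod_{t\in S}g(x_t)\Big|=\Big|\E\prod_{t\in S}\frac{\phi(\bar y_t)}{2L}\Big|\le\frac{\norm{G\phi}}{2L}\le20\sqrt D\varsigma+s_{D+1}(P)+7\eta.
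\]
Choose $D$, then $\varsigma$ and $\eta$, so that this is at most $1/K$. Then $\norm\phi^2=2L\ip gv\le\delta^2$, so \eqref{eq:need} holds. Next choose $Q$ to make $B^2D'N^2\log(3D'/\delta^2)/Q$ small.

None of these choices depends on the sensor or on $m$. Finally, take $T_0=\lceil\sqrt T\rceil$, and let $m\to\infty$ so slowly that $T_0(\epsilon/m)^{2K+2}\to\infty$. Since $J_{\min}\ge(\epsilon/m)^{K+1}$, the remaining terms in Lemma~\ref{lem:decomp} are $o(T)$. This proves (b). \hfill$\blacksquare$

\section{Extensions and Further Comparisons}
{\bf Other dynamics without silent functions.} Theorem~\ref{thm:iff} applies to every reversible chain with injective $P$, since then $\ip g{P^2g}=\norm{Pg}^2$. It also applies to every finite chain with a positive invertible transition matrix, since by the Cayley--Hamilton theorem $I$ is a combination of positive powers of $P$.

{\bf One-step-ahead estimation.} In \cite{ye} the state is estimated before the current output is seen. For (L), this amounts to the target $\xi(x)=Ax$, whose coordinates lie in $V_1$. A query at time $t+1$ returns $Ax_t$ plus Gaussian noise independent of $(x_s,y_s)_{s\le t}$. Delaying each query by one step therefore gives the same bound \eqref{eq:main}.

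{\bf Scope of the bounds.} The exponent $\kappa(n)$ is large, and $C$ depends on an arithmetic constant of the spectrum. The initial phase and the search over $\K$ are quasi-polynomial in $Q$. Thus \eqref{eq:main} addresses the regime of many outputs and few queries. For a sensor known to be linear and $Q$ a power of $T$, the bound of \cite{ye} is better, and their algorithm is efficient. For nonlinear dynamics outside (N), we prove the characterization but no rate.

\section{Conclusion}
Whether a few state queries suffice for every sensor is a property of the dynamics alone, and it fails exactly when an informative sensor can produce pure noise. For almost all linear systems and sampled analytic diffusions on the torus, $\tilde\Theta(1/\varepsilon_0)$ queries are necessary and sufficient for average regret $\varepsilon_0$ against the optimal filter of an arbitrary sensor. It remains open to find the best power of the logarithm, to shorten the initial phase to a polynomial, and to prove rates for nonlinear dynamics on $\R^n$.

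\appendix
\section{Proofs of Preliminary Results}\label{app:prelim}
\subsection{Proof of Lemma~\ref{lem:poly}}
{\bf Family (L).} Let $\Sigma=A\Sigma A^\top+W$, and use coordinates in which $\Sigma=I$. Then $AA^\top\prec I$, so $r_A:=\norm A<1$ in these coordinates. The operator $P$ maps $\exp(v^\top x-\norm v^2/2)$ to the same function with $A^\top v$ in place of $v$. Expanding in $v$ shows that $P$ preserves each Hermite space $\mathcal H_i=V_i\ominus V_{i-1}$, and acts on it as the $i$-th symmetric tensor power of $A^\top$ \cite[Chapter~4]{janson}. Its norm on $\mathcal H_i$ is thus at most $r_A^i$. Hence $p\in L^2$ and $\norm{p-p_{V_d}}^2\le\sum_{i>d}(i+1)^nr_A^{2i}$. As a ratio of Gaussian densities, $p$ is positive and continuous. The product bound follows from hypercontractivity, $\norm u_4\le3^{d/2}\norm u$ on $V_d$ \cite[Chapter~5]{janson}.

{\bf Family (N).} We use the standard weighted energy estimate \cite{foias}. Let $\partial_su=\nabla^2u+b\cdot\nabla u$, and put $v=e^{\theta s|\nabla|}u$ for $0\le s\le\tau$. Choose $\theta>0$ so that $\sum_\omega\norm{\hat b(\omega)}e^{\theta\tau\norm\omega}<\infty$. Then, in $L^2(dx)$ and uniformly over Galerkin truncations,
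\[
\tfrac12\partial_s\norm v^2\le-\norm{\nabla v}^2+C\norm{\nabla v}\norm v\le C'\norm v^2.
\]
The same holds for the adjoint equation. So the Fourier coefficients of the transition density decay exponentially in both variables, and it is analytic. It is positive by the strong maximum principle. The stationary density $\varrho$ and the ratio $p$ are therefore positive and analytic, which gives the bound on $p-p_{V_d}$. The product bound follows from $\norm u_\infty\le C(2d+1)^{n/2}\norm u$ on $V_d$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:forget}}
We use duplicate variables, as in \cite{ginibre}. Assume $\xi$ is scalar, and write $y=(y_1,\dots,y_h)$. Let $\pi_0=\pi$, and let $\pi_t$ be the law of $x_t$ given $y_t$ alone. Given $y$, the path $x=(x_0,\dots,x_h)$ has density proportional to $\prod_tp(x_{t-1},x_t)$ with respect to $\bigotimes_t\pi_t$. Let $x'$ be a conditionally independent copy of $x$. Unconditionally, each of the two paths has the stationary law. With $u(x_0)=\E[\xi(x_h)\mid x_0,y]$,
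\[
\chi:=\E(\bar\xi_h-\TR_h)^2=\tfrac12\E\big(u(x_0)-u(x_0')\big)^2=\tfrac12\E\big(u(x_0)-u(x_0')\big)\big(\xi(x_h)-\xi(x_h')\big).
\]
Draw independent fair signs $s_0,\dots,s_h$. Let $(a_t,a_t')$ be $(x_t,x_t')$ if $s_t=1$, and $(x_t',x_t)$ otherwise. Swaps preserve $\pi_t\otimes\pi_t$. Hence, given $(y,a,a')$, the products $s_{t-1}s_t$ are independent, with odds $p(a_{t-1},a_t)p(a'_{t-1},a'_t):p(a_{t-1},a'_t)p(a'_{t-1},a_t)$. It follows that
\[
\big|\E[s_0s_h\mid y,a,a']\big|=\Gamma:=\prod_{t=1}^h\tanh\frac{|L_t|}2,\qquad
L_t=\log\frac{p(x_{t-1},x_t)\,p(x'_{t-1},x'_t)}{p(x_{t-1},x'_t)\,p(x'_{t-1},x_t)}.
\]
The last product in the formula for $\chi$ is $s_0s_h$ times a function of $(y,a,a')$. By the Cauchy--Schwarz inequality,
\[
\chi\le\tfrac12\E\big[(\xi(x_h)-\xi(x_h'))^2\Gamma^2\big]\le2\norm\xi_4^2(\E\Gamma)^{1/2}.
\]
It remains to bound $\E\Gamma$ using only the marginal laws of $x$ and $x'$. Take a compact set of $\pi$-measure at least $19/20$. By ergodicity, with probability tending to one, each path is outside it at most $h/10$ times. Then at least $h/2$ of the $|L_t|$ are bounded by a constant. So $\E\Gamma\to0$ uniformly in the sensor.

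In (N), all $L_t$ are bounded. In (L), $L_t=(x_t-x_t')^\top W^{-1}A(x_{t-1}-x'_{t-1})$, so $\sum_t|L_t|\le C(\norm x^2+\norm{x'}^2)$. The covariance of the Gaussian vector $x$ has norm bounded independently of $h$. Thus $\sum_t|L_t|\le Ch$ outside an event of probability $2e^{-h}$, and then half of the $|L_t|$ are at most $2C$. In both cases $\E\Gamma\le Ce^{-ch}$. \hfill$\blacksquare$

\section{Proofs of the Lower Bounds}\label{app:lower}
A recent query can help the learner directly. We first show that this effect is negligible. Let $O_t$ be the event that no query is made at the times $t-h+1,\dots,t-1$.
\begin{lemma}\label{lem:low}
For fixed $h$ and $Q$, every algorithm satisfies
\[
\Reg(T)\ge\frac12\sum_{t=h}^{T-1}\E\big[\norm{\hat\xi_t-\TR_t}^2;O_t\big]-2T\chi_h-\CO(\sqrt T).
\]
\end{lemma}
\begin{proof}
Let $t\ge h$. The event $O_t$ and the variable $\hat\xi_t\mathbf 1_{O_t}$ are $\G_t$-measurable, as one sees by running the algorithm until its first query after time $t-h$. By \eqref{eq:genie}, its expected loss at time $t$ is at least
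\[
\E[\norm{\hat\xi_t-\bar\xi_t}^2;O_t]+\E\norm{\xi(x_t)-\bar\xi_t}^2-4\norm\xi_4^2\,\P(O_t^c)^{1/2}.
\]
The expected loss of the optimal filter is at most that of $\TR_t$, hence at most $\E\norm{\xi(x_t)-\bar\xi_t}^2+\chi_h$. Now use $\norm{\hat\xi_t-\bar\xi_t}^2\ge\frac12\norm{\hat\xi_t-\TR_t}^2-\norm{\bar\xi_t-\TR_t}^2$ and $\sum_t\P(O_t^c)\le hQ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:silent}}
We may assume $\gamma=\ip\xi g>0$, replacing $g$ by $-g$ if needed. Let $o_t$ be the bit produced by the silent sensor. For $s\in\{\pm1\}^M$, consider the sensor $y_t=(j_t,s_{j_t}o_t)$, where the $j_t$ are independent and uniform on $[M]$. The outputs are independent and uniform whatever $s$ is.

Draw $s$ uniformly. Let $\F_t$ be the learner's information when it returns $\hat\xi_t$, and put $\mu_j(t)=\E[s_j\mid\F_t]$ and $\mu_j(-1)=0$. Compare with the experiment in which queries return only $\tilde v_t$. There the law of the data does not depend on $s$. For each $s$, the chain rule bounds the relative entropy from that experiment by $I_0=Q/(2\sigma^2)$, even with the hidden states included. So the mutual information between $s$ and $\F_t$ is at most $I_0$. Independence of the $s_j$ and Pinsker's inequality give $\sum_j\E\mu_j(t)^2\le2I_0$.

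The index $j_t$ is independent of $\F_{t-1}$, and each $\mu_j$ is a martingale. Hence
\[
\sum_{t<T}\E\mu_{j_t}(t)^2\le2\sum_{t<T}\E\mu_{j_t}(t-1)^2+2\sum_{t<T}\sum_j\E\big(\mu_j(t)-\mu_j(t-1)\big)^2\le4I_0\Big(\frac TM+1\Big).
\]
Let $\zeta_t$ be the projection of $\hat\xi_t$ onto $[-1,1]$. Since $s_{j_t}o_t$ is observed, $|\E\zeta_to_t|\le\E|\mu_{j_t}(t)|$. On the other hand, $\E\TR_to_t=\E\xi(x_t)o_t=\gamma$. For $M\ge16I_0/\gamma^2$ we obtain $\sum_{t=h}^{T-1}\E(\TR_t-\zeta_t)o_t\ge\gamma T/2-o(T)$. By the Cauchy--Schwarz inequality,
\[
\sum_{t=h}^{T-1}\E\big[(\hat\xi_t-\TR_t)^2;O_t\big]\ge\sum_{t=h}^{T-1}\E(\zeta_t-\TR_t)^2-4hQ\ge\frac{\gamma^2T}4-o(T).
\]
Apply Lemma~\ref{lem:low}, and let $T\to\infty$ and then $h\to\infty$. The average of $\Reg(T)/T$ over the finitely many $s$ has lower limit at least $\gamma^2/8$, so some $s$ satisfies the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}
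We build two models from the same path $x$ and the same outputs, with a parameter $0<\varepsilon\le1$.

In (N), let $y_t=\pm1$ with probabilities $(1\pm\sin x_t^1)/2$. The state of the second model is $x_t$ with $\varepsilon$ added to its first coordinate. The relative entropy between the two laws of the data is at most $Q\varepsilon^2/(2\sigma^2)$.

In (L), let $y_t=\pm1$ with probabilities $(1\pm\theta\operatorname{sign}x_t^1)/2$, where $\theta\in(0,1)$ satisfies $\gamma:=r_A^2(1+\theta)/(1-\theta)<1$. The state of the second model is $(1+\varepsilon)x_t$. Write $|x|^2=x^\top\Sigma^{-1}x$. The relative entropy is at most $C\varepsilon^2S$, where $S=\E\sum_{t\text{ queried}}|x_t|^2<\infty$ in the first model.

To bound $S$, let $v_t$ be the conditional mean of $|x_t|^2$ given $\F_t$ and the exact states at earlier queries. We have $\E[|x_{t+1}|^2\mid x_t]\le r_A^2|x_t|^2+n$, and one output multiplies a conditional density by at most $(1+\theta)/(1-\theta)$. So $v_{t+1}\le\gamma|x_t|^2+C$ after a query, and $v_{t+1}\le\gamma v_t+C$ otherwise. It follows that $v_t\le\gamma|x_s|^2+C'$, where $s$ is the last query before $t$, and that $v_t\le C'$ if there is none. The decision to query is $\F_t$-measurable. Hence $S=\E\sum_{t\text{ queried}}v_t\le\gamma S+C'Q$, and $S\le CQ$.

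In both families the two laws $\P_0,\P_1$ of the data thus have total variation distance at most $C\varepsilon\sqrt Q$. Let $\Delta_t$ be the difference of the two truncated filters. Then $\E\norm{\Delta_t}^4\le C\varepsilon^4$. Also $\E\norm{\Delta_t}^2\ge\norm{\E\Delta_ty_t}^2\ge c\varepsilon^2$, because $\E x_t^1y_t>0$ in (L) and $\E y_t\sin x_t^1>0$ in (N). The $t$-th terms of the sum in Lemma~\ref{lem:low}, added over the two models, are at least
\[
\frac12\int_{O_t}\norm{\Delta_t}^2\,d(\P_0\wedge\P_1)\ge\varepsilon^2\Big(c-C\big(\varepsilon\sqrt Q+\P_0(O_t^c)\big)^{1/2}\Big).
\]
Take $\varepsilon=c'/\sqrt Q$ with $c'$ small, sum over $t$, and let $T\to\infty$ and then $h\to\infty$. \hfill$\blacksquare$

\section{Omitted Proofs for the Regret Upper Bound}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:decomp}}
Each of the first $(Q+2)\ell$ steps contributes at most $\norm\xi^2$. At a later time $t$, the estimate and the optimal filter are both $\G_t$-measurable. By \eqref{eq:genie}, that step contributes at most $\E(\hat\xi_t-\bar\xi_t)^2$. Let $f_B$ be the conditional mean of $\clip\tilde x_t$ given the window of symbols. We compare successively
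\[
\bar\xi_t,\quad\TR_t,\quad\xi_t^{(m)},\quad f^\star,\quad f_B,\quad\hat f.
\]
The first two mean squared differences are at most $\chi_h$ and $a_m$. Next, $f^\star$ is the best approximation of $\xi^{(m)}_t$ by a function of the symbols. One candidate is $\clip\xi^{(m)}_t$ evaluated at the symbols in place of the cells, and the two windows differ with probability at most $h\epsilon$. So the third difference is at most $2\vartheta_B+8B^2h\epsilon$. The fourth is at most $\vartheta_B$ by Jensen's inequality.

The last difference is a function, bounded by $4B^2$, of $Q+2$ blocks of data: the block used for the features, the $Q$ queried windows, and the window at $t$. These are at least $T_0$ steps apart. The density of $(x_0,x_k)$ with respect to $\pi\otimes\pi$ is within $\norm p\gamma_P^{k-1}$ of $1$ in $L^2$. By the Markov property, we may treat the blocks as independent at a cost of $CB^2Q\gamma_P^{T_0-1}$.

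Now condition on the first block. For $f\in\K$, the variable $(f-\clip\tilde x)^2-(f_B-\clip\tilde x)^2$ has mean $r_f=\norm{f-f_B}^2$, variance at most $16B^2r_f$, and absolute value at most $4B^2$. By Bernstein's inequality, with probability at least $1-2|\K|e^{-s}$, all the sample means are within $r_f/2+CB^2s/Q$ of $r_f$. Integrating over $s$ gives $\E r_{\hat f}\le3\min_fr_f+CB^2\log(2|\K|)/Q$. The minimum is at most $2e_{\rm app}+2\vartheta_B$ on $\CE$, and at most $4B^2$ otherwise. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:approx}}
Let $\E^\otimes$ refer to $h$ independent copies of the pair $(x_t,\bar y_t)$. For $i=0,1$, put
\[
F_i^\star=\E^\otimes\Big[\xi(x_h)^i\prod_{t<h}p(x_t,x_{t+1})\,\Big|\,\bar y_1,\dots,\bar y_h\Big].
\]
Then $F_0^\star$ is the density of the true window of symbols with respect to $\nu^{\otimes h}$, and $f^\star=F_1^\star/F_0^\star$. For any kernels $k_t$, the Cauchy--Schwarz inequality gives $\E^\otimes|\xi(x_h)^i\prod_tk_t(x_t,x_{t+1})|\le(1+\norm\xi)\prod_t\norm{k_t}$. So replacing $p$ by $p_V$, one factor at a time, changes $F_i^\star$ by at most $h(1+\norm\xi)\norm p^h\norm{p-p_V}$ in $L^1(\nu^{\otimes h})$.

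Let $e$ be the vector of basis functions, padded with zeros to length $N$. Write $p_V(x,x')=e(x)^\top\mathbf Pe(x')$, where $\norm{\mathbf P}\le1$. Since $e_1=1$, the modified functions have the form \eqref{eq:class}, with
\[
\Theta=H^*(ee^\top)\mathbf P,\qquad\theta^i=H^*(e\,\xi^i),\qquad\int\norm\Theta\,d\nu\le N,\qquad\int\norm{\theta^i}\,d\nu\le\sqrt N(1+\norm\xi).
\]
Project each entry onto $U$. This changes each factor by at most $N\delta$ in $L^2(\nu)$, with the Frobenius norm. By \eqref{eq:need} and \eqref{eq:basis}, the resulting coefficients lie in $[-1/\delta,1/\delta]$. Rounding them toward zero onto the grid changes each entry by at most $2\delta$ in $L^2(\nu)$. Each factor has now moved by at most $3N\delta\le1$. The factors are independent under $\nu^{\otimes h}$. Telescoping again, we obtain admissible $F_0,F_1$ with
\[
\norm{F_i-F_i^\star}_{L^1(\nu^{\otimes h})}\le\bar e:=h(1+\norm\xi)\big(\norm p^h\norm{p-p_V}+3\delta(N+1)^h\big).
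\]
Put $f=\clip(F_1/F_0)$. Where $|f^\star|\le B$, distinguishing whether or not $|F_0-F_0^\star|\le F_0^\star/2$ gives
\[
|f-f^\star|F_0^\star\le2|F_1-F_1^\star|+4B|F_0-F_0^\star|.
\]
Since $B\ge1$, this region contributes at most $12B^2\bar e$ to $\norm{f-f^\star}^2$. Elsewhere $(f-f^\star)^2\le16(|f^\star|-B/2)_+^2$, whose mean is at most $16\vartheta_B$ by Jensen's inequality. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:feat}}
The indicators that $(\bar y_t,z_t)=(y,z)$ at two times $k>K$ apart have correlation at most $\gamma_P^{k-K}$ in absolute value. So $\operatorname{Var}\hat J(y,z)\le CKJ(y,z)/T_0$. There are at most $1/J_{\min}$ entries, and Chebyshev's inequality gives the first claim.

The operator $G$ is the composition of $H$, $P$ and the conditional expectation from $x_{t-1}$ to $z_t$. Hence $s_{D+1}(G)\le s_{D+1}(P)$. Identify $\phi$ with the vector $\sqrt\nu\phi$, and similarly for functions of $z$. Then $G$ has the nonnegative matrix $J/\sqrt{\nu\nu'}$, of norm one. Its empirical version $\hat G$ also has norm one. On $\CE$ we have $|\hat G-G|\le3\eta G$ entrywise, so $\norm{\hat G-G}\le3\eta$ and $s_{D+1}(\hat G)\le s_{D+1}(P)+3\eta$.

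Let $\hat U\subset\R^m$ be the span of the singular vectors in line~3. Under our identification $U=\operatorname{diag}(\sqrt{\nu/\hat\nu})\hat U$, and this diagonal matrix is within $\eta$ of $I$. Thus $\norm{\Pi_{\hat U}\phi}\le2\norm{\Pi_U\phi}+\eta\norm\phi$. The second claim follows from
$\norm{G\phi}\le3\eta\norm\phi+\norm{\Pi_{\hat U}\phi}+s_{D+1}(\hat G)\norm\phi$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
For a polynomial $q$, let $\norm q_1$ be the sum of the absolute values of its coefficients. If $q(0)=0$, then
\begin{equation}\label{eq:q}
|\ip g{q(P)g}|\le\norm q_1\max_{1\le k\le\deg q}|\ip g{P^kg}|.
\end{equation}
For each family we find such a $q$ for which $q(P)$ is close to an operator whose quadratic form dominates $\norm{\Pi_jg}^2$.

\subsection{Linear Systems}
{\bf The exceptional set.} Outside a null set, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are distinct and nonzero. Form $\theta\in\R^n$ from $\log|\lambda|$ for each real eigenvalue, and from $\log|\lambda|$ and $\arg\lambda$ for each conjugate pair. Locally, $A\mapsto\theta$ is a submersion, so preimages of null sets are null. By the Borel--Cantelli lemma, almost every $A$ therefore satisfies $\dist(k\cdot\theta,2\pi\Z)\ge c\norm k^{-n-1}$ for all $k\in\Z^n\setminus\{0\}$.

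Write $\lambda^\gamma=\prod_i\lambda_i^{\gamma_i}$ for $\gamma\in\Z^n\setminus\{0\}$. Then $\log|\lambda^\gamma|=k\cdot\theta$ for an integer vector $k$. If this $k$ is zero, then $\gamma$ vanishes on the real eigenvalues and takes opposite values on conjugate ones, so $\arg\lambda^\gamma=k\cdot\theta$ for another $k\ne0$. In either case $\norm k\le2\norm\gamma$, and so $|\lambda^\gamma-1|\ge c\norm\gamma^{-n-1}$.

{\bf The polynomial.} Let $r_0=\min_i|\lambda_i|$. Choose an integer $C_1\ge1$ with $r_A^{C_1}\le r_0/e$, and put $j'=C_1j$. The numbers $\lambda^\alpha$, for multi-indices $\alpha\ge0$ with $|\alpha|\le j'$, are at least $e^{-Cj}$ apart. With $M=j^{n+2}$, put
\[
q(z)=\sum_{|\alpha|\le j}\Big(\frac z{\lambda^\alpha}\Big)^M\prod_{|\beta|\le j',\ \beta\ne\alpha}\frac{z-\lambda^\beta}{\lambda^\alpha-\lambda^\beta},
\qquad\text{so that}\qquad\norm q_1\le r_0^{-jM}e^{Cj^{n+1}}.
\]
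On $\mathcal H_i$, the operator $P$ is diagonalizable with eigenvalues $\lambda^\alpha$, $|\alpha|=i$. So $q(P)$ is the identity on $\mathcal H_i$ for $i\le j$, and zero for $j<i\le j'$. For $i>j'$, its norm is at most $\norm q_1r_A^{j'M}\le e^{Cj^{n+1}-M}$. The spaces $\mathcal H_i$ are orthogonal, so $\norm{q(P)-\Pi_j}\le e^{-j}$ for large $j$. By \eqref{eq:q}, inequality \eqref{eq:key} holds with any $\kappa_0\ge n+4$.

\subsection{Nonlinear Systems}
There is no longer an orthogonal decomposition that $P$ preserves, so we use a high power of the resolvent in place of $\Pi_j$. We work in complex $L^2(dx)$, with inner product $(\cdot,\cdot)$. Its norm is equivalent to that of $L^2(\pi)$, and $\ip uv=(\varrho u,v)$. Let $\A=-\nabla^2-b\cdot\nabla$, so that $P=e^{-\tau\A}$. For a large constant $C_0$, put
\[
r=j^2,\qquad a=C_0r^2,\qquad\Lambda=e^2a,\qquad\epsilon=\Lambda^{-2n-4},\qquad\Phi(z)=(1+z/a)^{-r}.
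\]
We write $\poly(j)$ for quantities that are at most $j^{\kappa'}$ for large $j$, with $\kappa'$ depending only on $n$.

{\bf Step 1: $\Phi(\A)$ dominates $\Pi_j$.} Let $S=(1-\nabla^2/a)^{-1/2}$. The logarithm of its symbol is Lipschitz with constant $1/(2\sqrt a)$. So, for multiplication by an analytic function $f$ and for $|i|\le r$,
\begin{equation}\label{eq:conj}
\norm{S^ifS^{-i}-f}\le\sum_\omega|\hat f(\omega)|\big(e^{\norm\omega/(2\sqrt{C_0})}-1\big).
\end{equation}
The right side does not depend on $j$ and tends to zero as $C_0\to\infty$.

Put $E_i=a^{-1}S\,(S^ibS^{-i})\cdot\nabla S$. Since $\norm{\nabla S}\le\sqrt a$, we have $\norm{E_i}\le C/(r\sqrt{C_0})$ for $|i|\le r$, with $C$ independent of large $C_0$. Moreover, $(1+\A/a)^{-1}=S(I-E_0)^{-1}S$ and $SE_i=E_{i+1}S$. Moving $r$ factors $S$ to each end of the $r$-th power gives
\[
\Phi(\A)=S^r\prod_{i=1}^r(I-E_{2i-1-r})^{-1}\,S^r=:S^r(I+Z)S^r,
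\]
where $\norm Z\to0$ as $C_0\to\infty$, uniformly in $j$. Put $w=S^rg$. By \eqref{eq:conj} with $f=\varrho$, for large $C_0$,
\[
|\ip g{\Phi(\A)g}|=\big|\big(S^r\varrho S^{-r}w,(I+Z)w\big)\big|\ge\tfrac12(\min\varrho)\norm w^2.
\]
For $v\in V_j$, we have $\ip gv=(S^r\varrho S^{-r}w,S^{-r}v)$ and $\norm{S^{-r}v}\le(1+nj^2/a)^{r/2}\norm v\le C\norm v$. Therefore
\begin{equation}\label{eq:garding}
\norm{\Pi_jg}^2\le C\,|\ip g{\Phi(\A)g}|.
\end{equation}

{\bf Step 2: the spectrum and the exceptional set.} For $\norm u=1$, the number $(\A u,u)$ is within $\norm b_\infty\norm{\nabla u}$ of $\norm{\nabla u}^2$. So for a large $c_1$, the parabolic region $\Omega=\{x+iy:y^2<c_1(x+c_1)\}$ contains the $2$-neighborhood of the numerical range of $\A$. Hence $\norm{(z-\A)^{-1}}\le1$ outside $\Omega$. For $f$ holomorphic near $\overline\Omega$ and $\CO(|z|^{-2})$ there, we use the Dunford integral $f(\A)=\frac1{2\pi i}\int_{\partial\Omega}f(z)(z-\A)^{-1}dz$.

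The operator $R=(c_1+\A)^{-1}$ maps $L^2$ boundedly into the Sobolev space of order two. Its singular values are thus $\CO(i^{-2/n})$, and it lies in the Schatten class of order $n$. We use two consequences.
\begin{itemize}[leftmargin=*]
\item By Weyl's inequality, the eigenvalues of $R$ are $n$-th power summable. So $\A$ has $\CO(\Lambda^n)$ eigenvalues with real part at most $4\Lambda$, counted with algebraic multiplicity.
\item For an operator $R$ in this Schatten class, $\norm{(\zeta-R)^{-1}}\le d_\zeta^{-1}\exp(C(1+d_\zeta^{-n}))$, where $d_\zeta$ is the distance from $\zeta$ to the spectrum of $R$, and $C$ depends on $n$ and the Schatten norm \cite{bandtlow}.
\end{itemize}
We claim that, for almost every $\tau$ and all large $\Lambda$,
\begin{equation}\label{eq:alias}
|\operatorname{Im}(\mu-\mu')-2\pi l/\tau|\ge4\epsilon
\end{equation}
for all eigenvalues $\mu,\mu'$ with real part at most $4\Lambda$ and all integers $l\ne0$. To see this, restrict $1/\tau$ to a compact subinterval of $(0,\infty)$ and let $\Lambda$ be an integer. There are $\CO(\Lambda^{2n+1})$ relevant triples $(\mu,\mu',l)$. For each, the left side is below $\Lambda^{-2n-3}$ only on a set of values of $1/\tau$ of length at most $\Lambda^{-2n-3}$. The Borel--Cantelli lemma applies, and real $\Lambda$ are handled by rounding up. If $b$ is a gradient, the eigenvalues are real, and \eqref{eq:alias} holds for every $\tau$ once $\Lambda$ is large.

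By the eigenvalue count, some $x_*\in[2\Lambda,3\Lambda]$ is at distance at least $3\epsilon$ from the real parts of all eigenvalues. Let $\Gamma$ be the boundary of $\Omega\cap\{\operatorname{Re}z>x_*\}$. For $z$ on its vertical segment, $\zeta=1/(c_1+z)$ has $d_\zeta\ge c\epsilon/\Lambda^2$, and $(z-\A)^{-1}=\zeta R(R-\zeta)^{-1}$. So $\norm{(z-\A)^{-1}}\le e^{\poly(j)}$ on all of $\Gamma$.

Let $\mu_1,\dots,\mu_L$ be the eigenvalues with real part below $x_*$, repeated according to multiplicity, and let $\Pi_*$ be their Riesz projection. Then $f(\A)(I-\Pi_*)$ is the Dunford integral over $\Gamma$. In particular,
\begin{equation}\label{eq:tail}
\norm{P^k(I-\Pi_*)}\le e^{\poly(j)}e^{-k\tau x_*}\qquad\text{for all }k\ge1.
\end{equation}

{\bf Step 3: reduction to finitely many eigenvalues.} The function $\Phi$ decays too slowly to offset the resolvent bound on $\Gamma$. As in Lidskii's method, we multiply it by $\psi(z)=\exp(-(z/\Lambda)^r)$. If $z\in\overline\Omega$ and $|z|\ge\Lambda$, then $|\arg z|\le C/\sqrt\Lambda\le1/r$ for large $C_0$, so $|\psi(z)|\le\exp(-|z/\Lambda|^r/2)$. We now fix $C_0$. For large $j$, on all of $\overline\Omega$,
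\[
|1-\psi(z)|\le2\min\{1,|z/\Lambda|^r\},\qquad|\Phi(z)|\le\min\{2,(a/|z|)^r\}.
\]
The second bound uses $\operatorname{Re}z\ge-c_1$ and $a\ge2c_1r$. Integrating over $\partial\Omega$ gives $\norm{\Phi(\A)-(\Phi\psi)(\A)}\le C\Lambda e^{-2r}$. Since $|z|\ge2\Lambda$ on $\Gamma$, integrating over $\Gamma$ gives $\norm{(\Phi\psi)(\A)(I-\Pi_*)}\le\exp(\poly(j)-2^{r-1})$. Hence, for large $j$,
\begin{equation}\label{eq:cut}
\norm{\Phi(\A)-(\Phi\psi)(\A)\Pi_*}\le e^{-r}.
\end{equation}

{\bf Step 4: interpolation by powers of $P$.} Let $\mathcal D\subset\Omega$ be the union of the open discs of radius $\epsilon$ around the $\mu_i$. By \eqref{eq:alias}, the map $z\mapsto\zeta=e^{-\tau z}$ is injective near $\overline{\mathcal D}$. Put $\varpi(\lambda)=\prod_{i=1}^L(\lambda-e^{-\tau\mu_i})$. For an integer $M\ge1$, define
\[
q(\lambda)=\frac1{2\pi i}\oint(\Phi\psi)(z)\Big(\frac\lambda\zeta\Big)^M\frac{\varpi(\zeta)-\varpi(\lambda)}{\varpi(\zeta)(\zeta-\lambda)}\,d\zeta,
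\]
where the integral is over the image of $\partial\mathcal D$. This is a polynomial in $\lambda$ containing only the powers $M,\dots,M+L-1$. By Cauchy's formula, on $\mathcal D$ the difference $q(e^{-\tau z})-(\Phi\psi)(z)$ is $\varpi(e^{-\tau z})$ times a holomorphic function. It therefore vanishes at each $\mu_i$ to at least its multiplicity, and
\[
q(P)\Pi_*=(\Phi\psi)(\A)\Pi_*.
\]
On $\partial\mathcal D$ we have $-c_1\le\operatorname{Re}z\le x_*-2\epsilon$ and $|\Phi\psi|\le6$. By \eqref{eq:alias}, each $z-\mu_i$ is at distance at least $\epsilon$ from $(2\pi i/\tau)\Z$, so $|\varpi(\zeta)|\ge(c\epsilon e^{-3\tau\Lambda})^L$. The coefficients of $(\varpi(\zeta)-\varpi(\lambda))/(\zeta-\lambda)$ have absolute sum at most $C^L$. Since $L=\CO(\Lambda^n)$, these bounds and \eqref{eq:tail} give
\[
\norm q_1\le e^{\poly(j)}e^{M\tau(x_*-2\epsilon)},\qquad\norm{q(P)(I-\Pi_*)}\le e^{\poly(j)}e^{-2M\tau\epsilon},
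\]
where the terms $\poly(j)$ do not depend on $M$. We can thus choose $M=\poly(j)$ to make the second bound at most $e^{-r}$.

Together with \eqref{eq:cut}, this gives $\norm{\Phi(\A)-q(P)}\le2e^{-j^2}$, with $q(0)=0$, $\deg q=\poly(j)$ and $\norm q_1\le e^{\poly(j)}$. Inequality \eqref{eq:key} now follows from \eqref{eq:garding} and \eqref{eq:q}. \hfill$\blacksquare$

\end{document}
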